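\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\ba}{{\bf a}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bphi}{{\bm\phi}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Asymptotic Efficiency for Two-Step Localization from Range Differences with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-step estimator of Zeng, Mu, Shi, Chen, and Wu for locating a source from $m$ range differences. It estimates the noise variance by a root of a cubic, solves a bias-eliminated linear system, and takes one Gauss-Newton (GN) step. We give a short, self-contained proof that its output is within $o_p(1/\sqrt m)$ of the maximum likelihood (ML) estimate and is asymptotically normal with the Cram\'er-Rao covariance. As in the original result, the noises are i.i.d.\ Gaussian, and the sensor positions are bounded, differ from the source, and have a limiting distribution that lies on no conic section or quadric surface. We make explicit the tacit condition that this distribution has no atom at the source. One algebraic identity gives both identifiability and the non-singularity of the information matrix. One corrected moment matrix handles the bias elimination, and a comparison of two singular $2\times2$ matrices bounds the error of the variance estimate directly. We also show that the $\sqrt m$ rate of the variance estimate can fail if the sensors are only assumed to be non-collinear.
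\end{abstract}

\section{Introduction}

A signal reaches the sensors of an array at different times. The time differences determine the differences between the source-to-sensor distances, and each range difference confines the source to a hyperbola or hyperboloid. Since the emission time is not needed, this is a common way to locate a source that does not cooperate with the array.

With Gaussian noises, maximum likelihood (ML) localization is a non-convex least-squares problem. Chan and Ho~\cite{chan} obtained a closed-form alternative by squaring the measurement equations, and Ho~\cite{ho} reduced its bias for small noises. Zeng \emph{et al.}~\cite{zeng} removed the asymptotic bias at every noise level by means of an estimate of the variance $\sigma^2$, and then applied one Gauss-Newton (GN) step. Their main result concerns the output $\hat\bx_m^{\rm GN}$ of this procedure. For i.i.d.\ Gaussian noises and a bounded deployment whose limiting distribution lies on no conic section or quadric surface, it states that
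\begin{equation}\label{main}
\hat\bx_m^{\rm GN}-\hat\bx_m^{\rm ML}=o_p(1/\sqrt m),\qquad
\sqrt m\,(\hat\bx_m^{\rm GN}-\bx^o)\Rightarrow\mathcal N(0,\sigma^2\bM^{-1}).
\end{equation}
Here $\bx^o$ is the source, which must be neither a sensor position nor an atom of the limiting distribution, and $\bM/\sigma^2$ is the limiting Fisher information per measurement. Theorem~\ref{thm_main} below is the full statement.

The proof in~\cite{zeng} treats identifiability, the information matrix, and the regression matrix by separate geometric arguments. It quotes Jennrich~\cite{jennrich} for the ML estimate and Lehmann and Casella~\cite{lehmann} for the GN step. It then compares the bias-eliminated solution with an auxiliary estimator built from noise-free regressors. The variance estimate is analyzed through an eigenvalue trichotomy, a limiting matrix problem, and explicit eigenvalue formulas. Its rate is finally inferred from the continuity of the smallest root, a step that needs more than continuity (see Section~\ref{sec_circle}). Similar two-step schemes are used for ranges~\cite{range} and bearings~\cite{hu}. We know of no other proof of~\eqref{main}.

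In this paper, we prove~\eqref{main} for the same estimator without the auxiliary estimator, the limiting eigenvalue problem, or any Hessian. The main observation concerns the variance estimate $\hat\sigma_m^2$. At each large sample size there are two singular positive semi-definite $2\times2$ matrices whose difference is a sampling error plus $\sigma^2-\hat\sigma_m^2$ times an explicit matrix. Such a difference cannot be definite, and this bounds $|\hat\sigma_m^2-\sigma^2|$ at once. We also prove the two quoted steps, so that only textbook facts from analysis and probability are used.

Several ingredients come from earlier work. The estimator, the squaring argument in Lemma~\ref{lem_indep}, the decomposition in Lemma~\ref{lem_moment}, and a limiting version of~\eqref{secant} are from~\cite{zeng}. So is the Schur complement, which is used there for computation. Correcting a moment matrix and estimating the variance by making it singular is the adjusted least-squares method of Kukush \emph{et al.}~\cite{kukush}. Shklyar~\cite{shklyar} proved its asymptotic normality for conic fitting. Usevich and Markovsky~\cite[Sec.~2.5]{usevich} summarize Shklyar's general existence and consistency results, where existence also rests on an affine test function. The quadratic comparison in Theorem~\ref{thm_ml} and the one-step calculation in Theorem~\ref{thm_gn} are classical~\cite[Ch.~5]{vdv}. Lemma~\ref{lem_jac} uses the classical representation of a unit vector as an average of signs, and bounds sums of signs by sorted partial sums. Gnettner \emph{et al.}~\cite{gnettner} use such a bound for the spatial distribution function. The quadrics on which localization is ambiguous are studied by Boutin and Kemper~\cite{boutin}.

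Under the hypotheses of~\eqref{main}, our contributions are the following.
\begin{enumerate}
\item[$(i).$] We derive one inequality that gives both identifiability and $\bM\succ0$. Together with a first-order expansion, it settles the ML estimate over all of $\mathbb R^n$ and the GN step, even if sensors come arbitrarily close to the source.
\item[$(ii).$] We read the bias-eliminated equations as rows of the corrected moment matrix, so that their $\sqrt m$-consistency follows from one null vector.
\item[$(iii).$] We prove the existence and $\sqrt m$-consistency of the variance estimate by a finite-sample comparison of $2\times2$ matrices.
\end{enumerate}

{\bf Notations:} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\succ$ and $\succeq$ refer to the semi-definite order, and $\Rightarrow$ is convergence in distribution. An estimate is $\sqrt m$-consistent if its error is $O_p(1/\sqrt m)$. Asymptotic efficiency is meant in the distributional sense of~\eqref{main}. Where the definition of an estimate fails, it may be given any value; the proofs show that the probability of this tends to zero.

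\section{Asymptotic Properties of the ML Estimator}

\subsection{Problem formulation}

Let $n\in\{2,3\}$. The source is $\bx^o\in\mathbb R^n$, the reference sensor is $\ba_0=0$, and the other sensors $\ba_1,\ba_2,\ldots$ are deterministic and may repeat. Random deployments independent of the noises are covered by conditioning. The measurements are
\begin{equation*}
d_i=d_i^o+r_i,\qquad d_i^o=f_i(\bx^o),\qquad f_i(\bx)=\|\ba_i-\bx\|-\|\bx\|,\qquad i=1,\ldots,m.
\end{equation*}
We stack these quantities into ${\bf d}$, $\br$, and ${\bf f}(\bx)$. An ML estimate $\hat\bx_m^{\rm ML}$ is any measurable choice of a minimizer of $P_m(\bx)=\|{\bf d}-{\bf f}(\bx)\|^2/m$ over $\mathbb R^n$.

\begin{assumption}\label{as_noise}
The $r_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $0<\sigma^2<\infty$.
\end{assumption}

\begin{assumption}\label{as_bounded}
There is an $R>0$ such that $\|\ba_i\|\le R$ and $\ba_i\ne\bx^o$ for all $i\ge0$.
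\end{assumption}

\begin{assumption}\label{as_limit}
The empirical distribution of $\ba_1,\ldots,\ba_m$ converges weakly to a probability measure $\mu$, and $\mu(\{\bx^o\})=0$.
\end{assumption}

Two standard facts will be used throughout. First, $\frac1m\sum_i\varphi(\ba_i)\to\E_\mu\varphi$ whenever $\varphi$ is bounded on $\{\|\ba\|\le R\}$ and $\mu$-a.e.\ continuous. Second, an average of $m$ independent centered variables with uniformly bounded variances is $O_p(1/\sqrt m)$ and tends to zero almost surely.

Put $\bu({\bf p})={\bf p}/\|{\bf p}\|$, with $\bu(0)=0$. Let $\bJ(\bx)$ have rows $(\bu(\bx-\ba_i)-\bu(\bx))^\top$, so that it is the Jacobian of ${\bf f}$ away from the sensors, and let $\bJ^o=\bJ(\bx^o)$. By the first fact,
\begin{equation}\label{def_M}
\frac1m\bJ^{o\top}\bJ^o\to\bM:=\E_\mu\!\left[(\bu(\bx^o-\ba)-\bu(\bx^o))(\bu(\bx^o-\ba)-\bu(\bx^o))^\top\right].
\end{equation}
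The Fisher information is $\bJ^{o\top}\bJ^o/\sigma^2$, so the covariance in~\eqref{main} is the limit of $m$ times the Cram\'er-Rao bound.

The condition $\mu(\{\bx^o\})=0$ is tacit in~\cite{zeng}, where $\bM$ is written as the same integral with an integrand that is undefined at $\bx^o$. Without it, $\bJ^{o\top}\bJ^o/m$ need not converge: a positive fraction of the sensors could approach $\bx^o$ along two directions, used in alternating and rapidly growing blocks.

It remains to state the geometric conditions. The first suffices for the ML estimate and the GN step. The second is Assumption~5 of~\cite{zeng}, which is required there, as here, for the complete estimator.

\begin{assumption}\label{as_hyp}
Whenever $\|\bw\|=1$ and $|\beta|\le1$, the set
$\mathcal S_{\bw,\beta}=\{\ba\mid\bw^\top\ba+\beta(\|\ba-\bx^o\|-\|\bx^o\|)=0\}$
has $\mu$-measure less than one.
\end{assumption}

\begin{assumption}\label{as_quadric}
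No nonzero polynomial of degree at most two vanishes $\mu$-a.e.
\end{assumption}

The sets $\mathcal S_{\bw,\beta}$ pass through $\ba_0$. They are hyperplanes, branches of hyperbolas or hyperboloids with focus $\bx^o$, and the limiting forms of these. Assumption~4 of~\cite{zeng} does not mention the limiting forms, and Section~\ref{sec_forms} explains why we include them. By the next lemma, this difference does not affect the main theorem.

\begin{lemma}\label{lem_indep}
Under Assumption~\ref{as_quadric}, the function $c+\bw^\top\ba+\beta\|\ba-\bx^o\|$ vanishes $\mu$-a.e.\ only if $c$, $\bw$, and $\beta$ are all zero. In particular, Assumption~\ref{as_hyp} holds.
\end{lemma}

\begin{proof}
If it vanishes $\mu$-a.e., then so does $\beta^2\|\ba-\bx^o\|^2-(c+\bw^\top\ba)^2$, which must be the zero polynomial. Hence $\beta^2{\bf I}_n=\bw\bw^\top$. As $n\ge2$, comparing ranks gives $\beta=0$ and $\bw=0$, and then $c=0$.
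\end{proof}

\subsection{Identifiability and local linearity}

Squaring $f_i(\bx)+\|\bx\|=\|\ba_i-\bx\|$ gives
\begin{equation}\label{square}
f_i(\bx)^2-\|\ba_i\|^2=-2\ba_i^\top\bx-2f_i(\bx)\|\bx\|.
\end{equation}
This identity underlies the closed-form estimators. It also yields all the geometry that the ML estimate needs.

\begin{lemma}\label{lem_growth}
Under Assumptions~\ref{as_bounded}--\ref{as_hyp}, there is a $c>0$ such that, for all large $m$,
\begin{equation}\label{growth}
\frac{\|{\bf f}(\bx)-{\bf f}(\bx^o)\|}{\sqrt m}\ge c\,\frac{\|\bx-\bx^o\|}{R+\|\bx\|}\qquad\text{for all }\bx\in\mathbb R^n.
\end{equation}
Moreover, $\bM\succ0$.
\end{lemma}

\begin{proof}
For $\bx\ne\bx^o$, set $\bw=\bu(\bx-\bx^o)$ and $\beta=(\|\bx\|-\|\bx^o\|)/\|\bx-\bx^o\|\in[-1,1]$. Subtracting~\eqref{square} at $\bx^o$ from~\eqref{square} at $\bx$ gives
\begin{equation*}
(f_i(\bx)-d_i^o)(f_i(\bx)+d_i^o+2\|\bx\|)=-2\|\bx-\bx^o\|(\bw^\top\ba_i+\beta d_i^o).
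\end{equation*}
The second factor on the left has modulus at most $2(R+\|\bx\|)$. The quadratic forms $\frac1m\sum_i(\bw^\top\ba_i+\beta d_i^o)^2$ converge uniformly on the compact set $\{\|\bw\|=1,\ |\beta|\le1\}$, where their limit is positive by Assumption~\ref{as_hyp}. They therefore eventually exceed some $c^2>0$ on this set, which proves~\eqref{growth}. Taking $\bx=\bx^o+t\bh$ and letting $t\to0$ gives $\|\bJ^o\bh\|/\sqrt m\ge c\|\bh\|/(R+\|\bx^o\|)$. Hence $\bM\succ0$.
\end{proof}

Integration along a segment gives, for every $\bh$,
\begin{equation}\label{segment}
{\bf f}(\bx^o+\bh)-{\bf f}(\bx^o)=\bar\bJ(\bh)\bh,\qquad\bar\bJ(\bh)=\int_0^1\bJ(\bx^o+t\bh)\,dt.
\end{equation}
Our assumptions allow sensors to accumulate at the source, so the Hessians of the $f_i$ may be unbounded. We therefore control the Jacobian directly.

\begin{lemma}\label{lem_jac}
Under Assumptions~\ref{as_noise}--\ref{as_limit}, let $\bh=o_p(1)$ be random, possibly depending on $\br$. Then both $\bJ=\bJ(\bx^o+\bh)$ and $\bJ=\bar\bJ(\bh)$ satisfy
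\begin{equation*}
\|\bJ-\bJ^o\|=o_p(\sqrt m),\qquad(\bJ-\bJ^o)^\top\br=o_p(\sqrt m).
\end{equation*}
\end{lemma}

\begin{proof}
Choose constants $\delta_m\to0$ with $\mathbb P(\|\bh\|>\delta_m)\to0$. It suffices to prove both bounds for $\bJ(\bx)$, uniformly over $\|\bx-\bx^o\|\le\delta_m$. The $i$-th row of $\bJ(\bx)-\bJ^o$ is $({\bf e}_i-{\bf e}_0)^\top$, where ${\bf e}_i=\bu(\bx-\ba_i)-\bu(\bx^o-\ba_i)$. We may ignore ${\bf e}_0$, because it tends to zero uniformly (as $\bx^o\ne0$) and $\sum_ir_i=O_p(\sqrt m)$.

Let $\bth$ be uniform on the unit sphere, with first coordinate $\theta_1$, and let $\kappa=1/\E|\theta_1|$. By symmetry, $\bu({\bf p})=\kappa\E_\bth[\bth\sgn(\bth^\top{\bf p})]$ for all ${\bf p}$, where $\sgn0=0$. Thus
\begin{equation*}
{\bf e}_i=\kappa\E_\bth[\bth\chi_i],\qquad\chi_i=\sgn(\bth^\top\bx-\bth^\top\ba_i)-\sgn(\bth^\top\bx^o-\bth^\top\ba_i).
\end{equation*}
We have $\chi_i=0$ unless $\ba_i$ lies in the slab $|\bth^\top(\ba-\bx^o)|\le\delta_m$. Let $N_\bth$ count the indices $1\le i\le m$ for which it does. For every $\varepsilon>0$,
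\begin{equation*}
\E_\bth N_\bth\le\#\{1\le i\le m\mid\|\ba_i-\bx^o\|\le\varepsilon\}+m\,\mathbb P(|\theta_1|\le\delta_m/\varepsilon).
\end{equation*}
Weak convergence gives $\limsup_m\E_\bth N_\bth/m\le\mu(\|\ba-\bx^o\|\le\varepsilon)$. Letting $\varepsilon\to0$ shows that $\E_\bth N_\bth=o(m)$. The first bound follows from $\sum_i\|{\bf e}_i\|^2\le4\kappa^2\E_\bth N_\bth$.

For the second bound, fix $\bth$ and sort the sensors in the slab by $\bth^\top\ba_i$. Let $T_0=0,T_1,\ldots,T_{N_\bth}$ be the partial sums of their noises in this deterministic order. For any $t$, the sum of $r_i\sgn(t-\bth^\top\ba_i)$ over the slab equals $T_j+T_k-T_{N_\bth}$ for some $j,k$. Hence $|\sum_ir_i\chi_i|\le4\max_k|T_k|$, and
\begin{equation*}
\sup_{\|\bx-\bx^o\|\le\delta_m}\Big\|\sum_{i=1}^mr_i{\bf e}_i\Big\|\le4\kappa\,\E_\bth\max_k|T_k|.
\end{equation*}
Doob's inequality gives $\E\max_kT_k^2\le4\sigma^2N_\bth$ for each $\bth$. The right side therefore has expectation at most $8\kappa\sigma(\E_\bth N_\bth)^{1/2}=o(\sqrt m)$.
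\end{proof}

\subsection{Expansion of the ML estimate}

Both the ML estimate and the GN iterate will be compared with the Gaussian vector
\begin{equation}\label{def_xi}
\bxi=\frac1m\bM^{-1}\bJ^{o\top}\br,\qquad\text{for which}\qquad\sqrt m\,\bxi\Rightarrow\mathcal N(0,\sigma^2\bM^{-1})
\end{equation}
by~\eqref{def_M}. Under Assumptions~\ref{as_noise}--\ref{as_hyp}, any matrices $\bJ_1,\bJ_2$ of the kind in Lemma~\ref{lem_jac} satisfy
\begin{equation}\label{local}
\frac1m\bJ_1^\top\bJ_2=\bM+o_p(1),\qquad\frac1m\bJ_1^\top\br=\bM\bxi+o_p(1/\sqrt m).
\end{equation}

\begin{theorem}\label{thm_ml}
Under Assumptions~\ref{as_noise}--\ref{as_hyp}, almost surely $\hat\bx_m^{\rm ML}$ exists for all large $m$ and converges to $\bx^o$. Moreover, $\hat\bx_m^{\rm ML}-\bx^o=\bxi+o_p(1/\sqrt m)$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{excess}
P_m(\bx)-P_m(\bx^o)=\frac1m\|{\bf f}(\bx)-{\bf f}(\bx^o)\|^2-\frac2m\br^\top({\bf f}(\bx)-{\bf f}(\bx^o)).
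\end{equation}
The functions $\ba\mapsto\|\ba-\bx\|-\|\bx\|$, $\bx\in\mathbb R^n$, are $1$-Lipschitz and vanish at $0$. By the Arzel\`a-Ascoli theorem, they have a finite $\varepsilon$-net in the uniform norm on $\{\|\ba\|\le R\}$. The strong law, applied to this net, gives $\limsup_m\sup_\bx|\br^\top{\bf f}(\bx)|/m\le\varepsilon\E|r_1|$ almost surely. So the last term in~\eqref{excess} almost surely tends to zero uniformly on $\mathbb R^n$. By~\eqref{growth}, the first term is eventually bounded away from zero outside any given ball around $\bx^o$. The closed set $\{P_m\le P_m(\bx^o)\}$ thus eventually lies in that ball, which proves existence and convergence.

For $\bh=o_p(1)$, equations~\eqref{segment}, \eqref{local}, and~\eqref{excess} give
\begin{equation*}
P_m(\bx^o+\bh)-P_m(\bx^o)=(\bh-\bxi)^\top\bM(\bh-\bxi)-\bxi^\top\bM\bxi+o_p(1)\,(\|\bh\|^2+1/m).
\end{equation*}
Apply this to $\hat\bh=\hat\bx_m^{\rm ML}-\bx^o$ and to $\bxi$. Since $P_m(\bx^o+\hat\bh)\le P_m(\bx^o+\bxi)$ and $\|\hat\bh\|^2\le2\|\hat\bh-\bxi\|^2+O_p(1/m)$, we obtain $(\lambda_{\min}(\bM)-o_p(1))\|\hat\bh-\bxi\|^2\le o_p(1/m)$, as required.
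\end{proof}

\section{One Gauss-Newton Step}

In this section, we show that the same expansion is reached without minimizing $P_m$. The GN step from a preliminary estimate $\hat\bx_m$ is
\begin{equation}\label{gn}
\hat\bx_m^{\rm GN}=\hat\bx_m+(\bJ^\top\bJ)^{-1}\bJ^\top({\bf d}-{\bf f}(\hat\bx_m)),\qquad\bJ=\bJ(\hat\bx_m).
\end{equation}

\begin{theorem}\label{thm_gn}
Under Assumptions~\ref{as_noise}--\ref{as_hyp}, if $\hat\bx_m$ is $\sqrt m$-consistent, then $\hat\bx_m^{\rm GN}-\bx^o=\bxi+o_p(1/\sqrt m)$.
\end{theorem}

\begin{proof}
Let $\bh=\hat\bx_m-\bx^o$. By~\eqref{segment}, ${\bf d}-{\bf f}(\hat\bx_m)=\br-\bar\bJ(\bh)\bh$, so
\begin{equation*}
\hat\bx_m^{\rm GN}-\bx^o=(\bJ^\top\bJ)^{-1}\bJ^\top\br+\left({\bf I}_n-(\bJ^\top\bJ)^{-1}\bJ^\top\bar\bJ(\bh)\right)\bh.
\end{equation*}
By~\eqref{local} and $\bM\succ0$, the first term is $\bxi+o_p(1/\sqrt m)$ and the second is $o_p(1)\bh=o_p(1/\sqrt m)$.
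\end{proof}

\section{Bias Elimination via a Corrected Moment Matrix}

We now turn to the preliminary estimate of~\cite{zeng}. Let ${\bf A}$ and ${\bf G}$ be the $m\times(n+1)$ matrices with rows $[-2\ba_i^\top,-2d_i]$ and $[{\bf 0}_{1\times n},-2]$, respectively. Let ${\bf b}(z)$ have entries $d_i^2-\|\ba_i\|^2-z$. Given a value $z$ for the variance, the bias-eliminated estimate of ${\bf y}^o=[\bx^{o\top},\|\bx^o\|]^\top$ is
\begin{equation}\label{be}
\hat{\bf y}_m^{\rm BE}(z)=({\bf A}^\top{\bf A}-z{\bf G}^\top{\bf G})^{-1}({\bf A}^\top{\bf b}(z)-2z{\bf G}^\top{\bf d}).
\end{equation}
We analyze it through the matrices that~\cite{zeng} introduces for variance estimation. Write $\bar d=\frac1m\sum_id_i$ and $\overline{d^2}=\frac1m\sum_id_i^2$, and define
\begin{gather*}
\bphi_i=[-2\ba_i^\top,\ 1,\ -2d_i,\ d_i^2-\|\ba_i\|^2]^\top,\qquad\bQ=\frac1m\sum_{i=1}^m\bphi_i\bphi_i^\top,\\
\bS(z)=\begin{bmatrix}{\bf 0}_{(n+1)\times(n+1)}&{\bf 0}\\{\bf 0}&\bS_{22}(z)\end{bmatrix},\qquad
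\bS_{22}(z)=\begin{bmatrix}4z&-4\bar dz\\-4\bar dz&4\overline{d^2}z-2z^2\end{bmatrix}.
\end{gather*}
Further, let $\bQ^o=\frac1m\sum_i(\E\bphi_i)(\E\bphi_i)^\top\succeq0$ and $\bv(z)=[\bx^{o\top},z,\|\bx^o\|,-1]^\top$. The matrix $\bQ^o$ is deterministic and bounded. It is formed from the first $m$ sensors rather than from $\mu$, so no rate of convergence is needed in Assumption~\ref{as_limit}.

\begin{lemma}\label{lem_moment}
Under Assumptions~\ref{as_noise} and~\ref{as_bounded}, $\bQ^o\bv(\sigma^2)=0$ and $\bQ-\bS(\sigma^2)=\bQ^o+O_p(1/\sqrt m)$.
\end{lemma}

\begin{proof}
Since $\E d_i^2=(d_i^o)^2+\sigma^2$, identity~\eqref{square} at $\bx^o$ reads $(\E\bphi_i)^\top\bv(\sigma^2)=0$. This proves the first claim. The Gaussian moments
\begin{equation*}
{\rm Var}(d_i)=\sigma^2,\qquad{\rm Cov}(d_i,d_i^2)=2\sigma^2\E d_i,\qquad{\rm Var}(d_i^2)=4\sigma^2\E d_i^2-2\sigma^4
\end{equation*}
show that $\E\bS(\sigma^2)=\frac1m\sum_i{\rm Cov}(\bphi_i)$. So $\bQ-\bS(\sigma^2)$ has mean $\bQ^o$, and each of its entries is an average of independent variables with bounded variances.
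\end{proof}

\begin{theorem}\label{thm_be}
Under Assumptions~\ref{as_noise}--\ref{as_limit} and~\ref{as_quadric}, if $z=\sigma^2+O_p(1/\sqrt m)$, then $\hat{\bf y}_m^{\rm BE}(z)={\bf y}^o+O_p(1/\sqrt m)$.
\end{theorem}

\begin{proof}
Let ${\bf C}=\bQ-\bS(z)$ and $\mathcal I=\{1,\ldots,n,n+2\}$. The principal submatrix ${\bf C}_{\mathcal I\mathcal I}$ equals $({\bf A}^\top{\bf A}-z{\bf G}^\top{\bf G})/m$. Also,
\begin{equation*}
[\bQ\bv(z)]_{\mathcal I}=\frac1m{\bf A}^\top({\bf A}{\bf y}^o-{\bf b}(z)),\qquad
[\bS(z)\bv(z)]_{\mathcal I}=\frac zm{\bf G}^\top({\bf G}{\bf y}^o-2{\bf d}).
\end{equation*}
Hence~\eqref{be} says that
\begin{equation*}
{\bf y}^o-\hat{\bf y}_m^{\rm BE}(z)=({\bf C}_{\mathcal I\mathcal I})^{-1}[{\bf C}\bv(z)]_{\mathcal I}.
\end{equation*}
As $\bar d$ and $\overline{d^2}$ are $O_p(1)$, Lemma~\ref{lem_moment} gives ${\bf C}=\bQ^o+O_p(1/\sqrt m)$ and ${\bf C}\bv(z)=O_p(1/\sqrt m)$. In particular, ${\bf C}_{\mathcal I\mathcal I}/4$ converges in probability to the Gram matrix in $L^2(\mu)$ of the coordinates of $\ba$ and the function $\|\ba-\bx^o\|-\|\bx^o\|$. This matrix is invertible by Lemma~\ref{lem_indep}.
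\end{proof}

\section{Noise Variance Estimation and the Main Theorem}

It remains to supply $z$. The estimate of~\cite{zeng} is
\begin{equation}\label{var}
\hat\sigma_m^2=\min\mathcal Z,\qquad\mathcal Z=\{z\in\mathbb R\mid\lambda_{\max}(\bQ^{-1}\bS(z))=1\}.
\end{equation}
Let $s^2=\overline{d^2}-\bar d^{\,2}$ be the sample variance of the measurements. Direct subtraction gives
\begin{equation}\label{secant}
\bS_{22}(z)-\bS_{22}(z')=4(z-z')\,{\bf D}\Big(\frac{z+z'}2\Big),\qquad
{\bf D}(t)=\begin{bmatrix}1&-\bar d\\-\bar d&\overline{d^2}-t\end{bmatrix},\qquad\det{\bf D}(t)=s^2-t.
\end{equation}

\begin{theorem}\label{thm_var}
Let Assumptions~\ref{as_noise}--\ref{as_limit} hold, and suppose that $\mu$ is not concentrated on a hyperplane.
\begin{enumerate}
\item[$(i).$] For all large $m$, almost surely $\bQ\succ0$, the minimum in~\eqref{var} exists and lies in $(0,s^2]$, and $\bQ-\bS(z)\succ0$ for $z<\hat\sigma_m^2$.
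\item[$(ii).$] If, in addition, $\|\ba-\bx^o\|$ is not $\mu$-a.e.\ constant, then $\hat\sigma_m^2-\sigma^2=O_p(1/\sqrt m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Partition $\bQ$ in the same way as $\bS(z)$. The block $\bQ_{11}$ is deterministic and has a positive definite limit. For large $m$, choose $n+1$ affinely independent sensors and two further indices $j,k$. The determinant of the corresponding vectors $\bphi_i$ is a polynomial in ${\bf d}$ in which $d_jd_k^2$ has a nonzero coefficient. It is thus almost surely nonzero, and $\bQ\succ0$.

Let $\bK=\bQ_{22}-\bQ_{21}\bQ_{11}^{-1}\bQ_{12}\succ0$. The matrices ${\bf I}_{n+3}-\bQ^{-1/2}\bS(z)\bQ^{-1/2}$, $\bQ-\bS(z)$, and ${\rm diag}(\bQ_{11},\bK-\bS_{22}(z))$ are congruent. So $\mathcal Z$ is the zero set of the continuous function
\begin{equation*}
\psi(z)=\lambda_{\min}(\bK-\bS_{22}(z)).
\end{equation*}
For $z\le0$, we have $\bS_{22}(z)=4z{\bf D}(z/2)\preceq0$, so $\psi(z)>0$. The entry $[\bK]_{11}$ is the mean squared residual of the best affine fit of $-2d_i$ on $\ba_i$, and a constant fit already achieves $4s^2$. Hence $\psi(s^2)\le[\bK]_{11}-4s^2\le0$. Thus $\psi$ has a first zero in $(0,s^2]$ and is positive before it.

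$(ii)$ Let $\bK^o$ be the corresponding Schur complement of $\bQ^o$, whose first block is also $\bQ_{11}$. By Lemma~\ref{lem_moment} and the boundedness of $\bQ_{11}^{-1}$, the matrix $\bK^o$ is singular and positive semi-definite, and
\begin{equation*}
{\bf W}:=\bK-\bS_{22}(\sigma^2)-\bK^o=O_p(1/\sqrt m).
\end{equation*}
With ${\bf D}={\bf D}((\sigma^2+\hat\sigma_m^2)/2)$, identity~\eqref{secant} gives
\begin{equation}\label{compare}
\left(\bK-\bS_{22}(\hat\sigma_m^2)\right)-\bK^o={\bf W}+4(\sigma^2-\hat\sigma_m^2){\bf D}.
\end{equation}
The left side is a difference of two singular positive semi-definite matrices. It is neither positive nor negative definite, since otherwise one of them would be positive definite. Therefore
\begin{equation*}
4|\hat\sigma_m^2-\sigma^2|\,\lambda_{\min}({\bf D})\le\|{\bf W}\|.
\end{equation*}
From $0<\hat\sigma_m^2\le s^2$ we get $\det{\bf D}\ge(s^2-\sigma^2)/2$ and ${\rm tr}\,{\bf D}\le1+\overline{d^2}$. On the event $s^2>\sigma^2$, we thus have ${\bf D}\succ0$ and $\lambda_{\min}({\bf D})\ge\det{\bf D}/{\rm tr}\,{\bf D}$, so that
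\begin{equation}\label{bound}
|\hat\sigma_m^2-\sigma^2|\le\frac{1+\overline{d^2}}{2(s^2-\sigma^2)}\,\|{\bf W}\|.
\end{equation}
Finally, $\overline{d^2}=O_p(1)$, and $s^2-\sigma^2$ converges in probability to ${\rm Var}_\mu(\|\ba-\bx^o\|)>0$.
\end{proof}

Part $(i)$ also shows that $\hat\sigma_m^2$ is simply the smallest real root of the cubic $\det(\bK-\bS_{22}(z))$. The complete estimator~\cite[Algorithm~2]{zeng} is as follows.

\noindent{\bf Step 1.} Compute $\hat\sigma_m^2$, and let $\hat\bx_m$ consist of the first $n$ entries of $\hat{\bf y}_m^{\rm BE}(\hat\sigma_m^2)$.

\noindent{\bf Step 2.} Compute $\hat\bx_m^{\rm GN}$ from $\hat\bx_m$ by~\eqref{gn}.

\begin{theorem}[Main result of~\cite{zeng}]\label{thm_main}
Under Assumptions~\ref{as_noise}--\ref{as_limit} and~\ref{as_quadric}, the estimates $\hat\sigma_m^2$ and $\hat{\bf y}_m^{\rm BE}(\hat\sigma_m^2)$ are $\sqrt m$-consistent, $\hat\bx_m^{\rm ML}\to\bx^o$ almost surely, and
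\begin{equation*}
\hat\bx_m^{\rm GN}-\hat\bx_m^{\rm ML}=o_p(1/\sqrt m).
\end{equation*}
Moreover, $\bM\succ0$, and both $\sqrt m(\hat\bx_m^{\rm GN}-\bx^o)$ and $\sqrt m(\hat\bx_m^{\rm ML}-\bx^o)$ converge in distribution to $\mathcal N(0,\sigma^2\bM^{-1})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem_indep} supplies Assumption~\ref{as_hyp} and both geometric conditions of Theorem~\ref{thm_var}, and Lemma~\ref{lem_growth} gives $\bM\succ0$. Theorems~\ref{thm_var} and~\ref{thm_be} give the rates in Step~1. By Theorems~\ref{thm_ml} and~\ref{thm_gn}, the ML estimate converges almost surely, and both location estimates equal $\bx^o+\bxi+o_p(1/\sqrt m)$. Now apply~\eqref{def_xi}.
\end{proof}

\section{Examples}

The proof of the main theorem is complete. In this section, we use planar deployments that violate Assumption~\ref{as_quadric} to explain the hypotheses of the intermediate theorems.

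\subsection{Sensors on a circle around the source}\label{sec_circle}

Theorem~5 of~\cite{zeng}, on the rate of $\hat\sigma_m^2$, lists no hypotheses, and the text before it invokes only non-collinearity. This alone is not enough. Let the sensors cycle through five points of a circle centered at $\bx^o$. Assumptions~\ref{as_noise}--\ref{as_hyp} hold, since each $\mathcal S_{\bw,\beta}$ meets the circle in at most two points.

All $d_i^o$ have a common value $d^o$, and $\|\ba\|^2$ agrees with an affine function on the circle. Put $\tau=\frac1m\sum_ir_i^2$. There is then a vector $\bv$ with last two entries $d^o$ and $1$ such that $\bphi_i^\top\bv=r_i^2-\tau$ for all $i$. It satisfies
\begin{equation*}
\bv^\top(\bQ-\bS(z))\bv=2(z-\tau)^2+\gamma,\qquad\gamma=\frac1m\sum_{i=1}^mr_i^4-3\tau^2.
\end{equation*}
When $\gamma<0$, Theorem~\ref{thm_var}$(i)$ forces $\hat\sigma_m^2\le\tau-\sqrt{-\gamma/2}$. Now $\tau=\sigma^2+O_p(1/\sqrt m)$ and
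\begin{equation*}
\gamma=\frac1m\sum_{i=1}^m(r_i^4-6\sigma^2r_i^2+3\sigma^4)-3(\tau-\sigma^2)^2,
\end{equation*}
so $\sqrt m\,\gamma\Rightarrow\mathcal N(0,24\sigma^8)$. Hence $\liminf_m\mathbb P(\sqrt m(\hat\sigma_m^2-\sigma^2)<-L)\ge1/2$ for every $L$. The extra condition in Theorem~\ref{thm_var}$(ii)$ therefore cannot be dropped.

\subsection{Sensors on a limiting form of a hyperbola}\label{sec_forms}

Besides lines and hyperbolas, Assumption~\ref{as_hyp} excludes certain pairs of rays and parabolas. Take two non-collinear rays from $\bx^o$, the first passing through $\ba_0$, and let the sensors cycle through three points on each. These points lie on no line and on no non-degenerate hyperbola. Yet the rows of $\bJ^o$ are zero on the first ray and constant on the second, so $\bM$ is singular.

If instead all sensors lie on a parabola $\mathcal S_{\bw,1}$, then $d_i^o=-\bw^\top\ba_i=\lim_{t\to\infty}f_i(t\bw)$. A source at infinity then fits the noise-free data exactly, and~\eqref{growth} fails. Parabolas need not be excluded if the ML search is confined to a compact neighborhood $\mathcal X$ of $\bx^o$, as in~\cite{jennrich}. In that case, the proof of Lemma~\ref{lem_growth} needs only the closure of the pairs $(\bw,\beta)$ arising from $\bx\in\mathcal X$. For these pairs, $|\beta|=1$ forces $\bw=\beta\bu(\bx^o)$, so that $\mathcal S_{\bw,\beta}$ is a single ray.

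\section{Conclusion}

We have given a self-contained proof that the two-step estimator of~\cite{zeng} is consistent and asymptotically efficient under Assumptions~\ref{as_noise}--\ref{as_limit} and~\ref{as_quadric}. The squared measurement equation provides the growth bound for the likelihood and the null vector for the bias elimination. The comparison~\eqref{compare} gives the explicit bound~\eqref{bound} for the variance estimate, and a single first-order expansion covers both the ML estimate and the GN step.

\end{document}
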